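# Prediction of Hidden Markov Sequences over Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Markov models with few states and a large vocabulary are among the simplest models of text. Given a trajectory of length $n$ from an unknown model with a fixed number $k$ of states and $\ell$ letters, the next letter can be predicted with vanishing Kullback–Leibler risk as soon as $n\gg\ell$. The known predictors that achieve this take time exponential in $\ell$. We determine how much data is needed in polynomial time. We give a polynomial-time predictor whose risk vanishes whenever $n\gg \ell^{\max\{1,(k-1)/2\}}$, with no mixing, separation or rank assumption. The predictor repeatedly learns embeddings of the letters from frequency-rescaled co-occurrence counts and uses them to refine a class-based model. Under the planted constraint satisfaction conjecture, we show that the exponent is optimal for every $k$. Thus there is no computational gap for two or three states and, under the conjecture, there is one for every $k\ge4$.

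## 1 Introduction

Next-token prediction is a central task in language modeling and data compression. We study it for a stationary hidden Markov model (HMM) with $k$ hidden states and letters in $[\ell]:=\{1,\dots,\ell\}$. For example, the letters could be words and the states could be parts of speech, so that $k$ is small and $\ell$ is very large. The learner sees one trajectory $X_1,\dots,X_n$ and competes with the conditional law of $X_{n+1}$ under the true model.

Han, Jiang and Wu (2024) solved the statistical problem. For fixed $k$, the risk can be made $O((\ell/n)\log(n/\ell))$, so $n\gg\ell$ suffices. Their algorithm takes time $n^{O(k^2+k\ell)}$. They also showed, under a conjecture on random constraint satisfaction problems (CSPs), that polynomial time requires more than any prescribed power of $\ell$ once $k$ is a large enough constant. This leaves the following question open, even for $k=2$:

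> For a given number of states, how long must the trajectory be for a polynomial-time predictor to have vanishing risk?

We show that the answer is $\ell^{L/2}$, where
$$
L:=\max\{2,\;k-1\}.\tag{1}
$$

Our starting point is the two-step embedding estimator of Ahmadi Azar, Emami, Fletcher and Rangan (2023). They first estimate token frequencies by counting. They then divide the rows and columns of the co-occurrence table by the square roots of these frequencies, which leaves a low-rank problem with homogeneous noise. We apply this rescaling to tables of letters against *contexts*. A context contains at most $L-1$ actual letters, and records only a class label for the other nearby letters. Since we have no prior on the embeddings, we replace their message passing step by a convex program.

The paper makes three contributions:

- *A polynomial-time predictor:* Its risk vanishes uniformly over all stationary $k$-state HMMs when $n/\ell^{L/2}\to\infty$. There are no logarithmic factors. For $k\le3$ this condition is necessary even with unlimited computation.
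- *A structure theorem:* If a partition of the alphabet loses predictive information, then the loss can already be seen by examining $L$ letters in full and the rest through their classes.
- *A matching lower bound:* For each $k\ge4$, we construct a $k$-state HMM that can be simulated from noisy parities of arity at least $k-1$. Under the planted CSP conjecture, $\ell^{L/2-\gamma}$ samples do not suffice for any $\gamma>0$.

**Prior work:** Sharan, Kakade, Liang and Valiant (2018) showed that a Markov predictor of order $(\log k)/\epsilon$ has risk $\epsilon$. Learning it takes $\ell^{O((\log k)/\epsilon)}$ samples, and this exponent diverges as $\epsilon\to0$. They also introduced the CSP-based lower bounds that Han et al. (2024) adapted. Spectral methods (Mossel and Roch, 2006; Hsu, Kakade and Zhang, 2012) need lower bounds on singular values. Huang, Kakade, Kong and Valiant (2018) learn two-state HMMs from $O(\ell)$ samples under nondegeneracy conditions. Jain and Orlitsky (2020) learn a low-rank law of *pairs* from a number of samples linear in $\ell$. Liu and Moitra (2025) handle all HMMs but need conditional queries. To our knowledge, the polynomial-time threshold for unrestricted HMMs was not known for any $k\ge2$.

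Several of our tools come from elsewhere. Class-based language models are due to Brown et al. (1992), and Stratos, Kim, Collins and Hsu (2014) learn the classes from rescaled counts. The rescaling itself goes back to correspondence analysis. Pairing samples that share a context is used by Florescu and Perkins (2016). Our trimming step is the greedy covering argument of Bar-Yehuda and Even (1981), and we use Grothendieck's inequality as Guédon and Vershynin (2016) do. The refinement is an energy increment, as in Frieze and Kannan (1999). The number $L$ is analogous to the leap complexity of Abbe, Boix-Adserà and Misiakiewicz (2023). The reduction uses the measure of Shearer (1985).

## 2 Problem Formulation

### 2.1 Hidden Markov Model and Prediction Risk

Let $(Z_t)$ be a stationary Markov chain on $[k]$, $k\ge2$, with transition matrix $T$ and marginal $\pi$. Given the hidden path, the letters $X_t\sim q_{Z_t}$ are independent, where $q_1,\dots,q_k$ are distributions on $[\ell]$. Write $X^n=(X_1,\dots,X_n)$. A predictor outputs a distribution $\widehat Q(\cdot\mid X^n)$, and its risk is
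$$
\mathrm{Risk}(\widehat Q):=\sup_{\pi,T,q}\ \mathbb E\,\mathrm{KL}\big(P_{X_{n+1}\mid X^n}\,\big\|\,\widehat Q(\cdot\mid X^n)\big).
$$
The expectation includes the predictor's randomness. The chain may be periodic, reducible or arbitrarily slow. Logarithms are natural.

### 2.2 Co-occurrence Tables

A *window* is a string of $w$ consecutive letters. A law $\rho$ on $[k]^w$ defines the window law
$$
P_\rho:=\sum_{z\in[k]^w}\rho(z)\,q_{z_1}\otimes\cdots\otimes q_{z_w}.
$$
Let $\phi$ be a partition of $[\ell]$, and let $\phi(x)$ be the class of $x$. A *pattern* is a pair $(i,S)$ with $i\in[w]$ and $S\subseteq[w]\setminus\{i\}$. Its *context* and its *table* are
$$
Y=\big((X_j)_{j\in S},\ (\phi(X_j))_{j\notin S\cup\{i\}}\big),\qquad J_{i,S}(x,y)=P_\rho(X_i=x,\ Y=y).
$$
Since $X_i$ and $Y$ are independent given $Z_i$, the table has rank at most $k$.

For a nonnegative matrix $J$ on $[\ell]\times\mathcal Y$ and a partition $\psi$, define
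$$
J^\psi(x,y):=\frac{J(x,\mathcal Y)\,J(\psi(x),y)}{J(\psi(x),\mathcal Y)},\qquad \Delta(J,\psi):=\|J-J^\psi\|_1 .
$$
Here sets in the arguments denote sums, $0/0=0$, and $\|\cdot\|_1$ is the entrywise norm. The *defect* $\Delta$ measures what a letter says about the context beyond what its class says. Finally, let
$$
\Delta_j(\rho,\phi):=\max_{(i,S):\,|S|<j}\Delta(J_{i,S},\phi).
$$
We want $\Delta_w$ to be small, but we will only have enough data to examine the tables in $\Delta_L$.

## 3 Embedding-Based Prediction

### 3.1 Bias estimation

Fix a partition $\phi$ with $m$ classes and a pattern with $|S|<L$. Suppose we have three samples of $N$ windows each. Let $\widehat p$ be the letter frequencies in the first sample, and set
$$
\mu(x):=\frac12\Big(\widehat p(x)+\frac1{m\,|\phi(x)|}\Big).\tag{2}
$$
Let $\nu$ be the law of the context when the window is drawn from $\mu^{\otimes w}$. Each letter has $\mu$-mass at least $1/(2m\ell)$, and each class at least $1/(2m)$. Hence
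$$
\nu_0:=\min_y\nu(y)\ge(2m)^{-w}\ell^{\,1-L}.\tag{3}
$$
Write $R_\mu$ and $R_\nu$ for the diagonal matrices with entries $\mu$ and $\nu$.

### 3.2 Embedding estimation

For $A\subseteq[\ell]$, let
$$
J_A(x,y):=P_\rho(X_i=x,\ Y=y,\ X^w\in A^w),
$$
and let $\widehat J_A,\widehat J'_A$ be its empirical versions in the second and third samples. Define
$$
G_A:=J_AR_\nu^{-1}J_A^\intercal,\qquad \widehat G_A:=\widehat J_AR_\nu^{-1}(\widehat J'_A)^\intercal .
$$
Thus $R_\mu^{-1/2}G_AR_\mu^{-1/2}$ is the Gram matrix of the rescaled table $R_\mu^{-1/2}J_AR_\nu^{-1/2}$.

The matrix $\widehat G_A$ is a sum over *collisions*. A collision $e$ is a pair of windows, one from each of these two samples, with the same context $y$. Its weight is $c_e=1/(N^2\nu(y))$. A rare but persistent state can produce almost all collisions, so we first discard some letters.

For a matrix $M$, let $\|M\|_\square:=\max s^\intercal Ms'$ over sign vectors $s,s'$. Let $\mathrm{sdp}(M):=\max\sum M_{xx'}\langle a_x,b_{x'}\rangle$ over unit vectors. Given $\xi\in(0,1)$, put
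$$
\Lambda=(k/\xi)^w/\xi^2,\qquad \Gamma=2\sqrt k\,\Lambda,\qquad d=\lceil\Gamma^2/\xi^4\rceil .
$$

**Algorithm 1: Embedding and quantization**

1. Compute $\mu$ and $\nu$.
2. Process the collisions in any order. Give each the largest weight $c'_e\le c_e$ that keeps the load of every letter $x$ at most $\Lambda\mu(x)$. The load of $x$ is the sum of $c'_e$ over collisions whose windows contain $x$. Let $A$ be the set of letters whose final load is strictly below this bound.
3. Minimize $\mathrm{sdp}(\widehat G_A-K)$, to accuracy $\xi^2$, subject to $\|R_\mu^{-1/2}KR_\mu^{-1/2}\|_F\le\Gamma$.
4. Compute the SVD $R_\mu^{-1/2}KR_\mu^{-1/2}=\sum_j\sigma_ja_jb_j^\intercal$ and the embeddings $\mathbf u_x=\big(\sigma_ja_j(x)/\sqrt{\mu(x)}\big)_{j\le d}$, padded with zeros if $d>\ell$.
5. Set $\bar{\mathbf u}_x=0$ if $\|\mathbf u_x\|>\Gamma^2/\xi^2$. Otherwise let $\bar{\mathbf u}_x$ be a nearest point of $(\xi^2/\sqrt d)\,\mathbb Z^d$.
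6. Return the partition $\psi$ into level sets of $\bar{\mathbf u}$.

Step 3 is a semidefinite program. The number of classes of $\psi$ is bounded in terms of $k,w,\xi$ alone.

### 3.3 Sequential prediction

The next algorithm assigns conditional probabilities $Q_t(\cdot\mid x^{t-1})$ along a string of length $n_0=Bn_1$. The string is divided into $B$ blocks of length $n_1$, and each block into segments of length $\lambda$. The parameters are chosen in Section 5.4.

**Algorithm 2: Prediction with class refinement**

Start with the one-class partition $\phi_1$. For $b=1,\dots,B$:

1. In block $b$, predict the $\phi_b$-class of each letter from the previous $w-1$ classes, and then predict the letter from its class. Use add-one estimates based on the counts so far in this block. Predict the first $w-1$ classes uniformly.
2. At the end of the block, draw $3N$ of its segments without replacement. Take a uniformly random window inside each.
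3. Run Algorithm 1 on these windows, with partition $\phi_b$, for every pattern with $|S|<L$. Let $\phi_{b+1}$ be the common refinement of $\phi_b$ and all the outputs.

As in Han et al. (2024), we obtain a predictor for time $n+1$ by averaging over suffixes:
$$
\widehat Q(\cdot\mid X^n):=\frac1{n_0}\sum_{t=1}^{n_0}Q_t(\cdot\mid X_{n-t+2},\dots,X_n).\tag{4}
$$

## 4 Analysis in the Large Alphabet Limit

### 4.1 Hardness assumption

Only the lower bound uses an assumption. Let $\ell$ be even, and identify the letters with the literals of $\ell/2$ Boolean variables. A uniformly random assignment gives each literal a value $\chi(x)\in\{\pm1\}$, with $\chi(\neg x)=-\chi(x)$. A *noisy parity of arity $r$* is an $r$-tuple of literals with density $1+\eta\prod_{j}\chi(x_j)$ relative to the uniform law.

**Assumption 1** (for a given $L\ge3$). *There is $\eta\in(0,1)$ such that the following holds for every $\gamma>0$. Take $M\le\ell^{L/2-\gamma}$ independent noisy parities of each arity $L,\dots,2L-1$, all with the same $\chi$. No randomized algorithm running in time polynomial in $\ell$ distinguishes them from uniform tuples with advantage more than $o(1)$.*

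This is the planted CSP conjecture of Feldman, Perkins and Vempala (2015) for a product of noisy parities, with the convention that variables may repeat. The CSP lower bounds of Sharan et al. and Han et al. rest on the same conjecture.

The usual low-degree calculation supports this exact form. Project the likelihood ratio onto sums of functions of at most $D$ tuples. Its squared norm is at most $\sum_{j\le D}(LM)^j\,\mathbb E|R|^{Lj}$, where $R$ is an average of $\ell/2$ independent signs. Since $\mathbb E|R|^p\le(2p/\ell)^{p/2}$, this is $1+o(1)$ for $D\le\ell^{\gamma/L}$.

### 4.2 Main results

**Theorem 1.** *Fix $k\ge2$, and let $L$ be as in (1). There is a randomized predictor $\widehat Q$, running in time polynomial in $n$ and $\ell$, with the following property. For every $\epsilon>0$ there is $C=C(k,\epsilon)$ such that, for all $\ell$,*
$$
n\ge C\,\ell^{L/2}\quad\Longrightarrow\quad\mathrm{Risk}(\widehat Q)\le\epsilon .
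$$

**Theorem 2.** *Fix $k\ge4$, and suppose Assumption 1 holds for $L=k-1$. There is $\epsilon_0>0$ such that, for every $\gamma>0$, every randomized polynomial-time predictor has risk at least $\epsilon_0$ when $\ell$ is even and large enough and $L\le n\le\ell^{L/2-\gamma}$.*

Even for independent letters, vanishing risk requires $n/\ell\to\infty$ (Paninski, 2004). Theorem 1 is therefore unconditionally sharp for $k=2,3$. For $k=4,5,6,\dots$, the polynomial-time thresholds are $\ell^{3/2},\ell^{2},\ell^{5/2},\dots$, while the statistical threshold stays at $\ell$.

The theorems locate the threshold but do not give the rate at which the risk decays above it. The constant $C(k,\epsilon)$ comes from a compactness argument, although the predictor does not need to know it.

## 5 Proofs

### 5.1 Preliminaries

We use four standard facts.

- **(F1)** Grothendieck's inequality: $\|M\|_\square\le\mathrm{sdp}(M)\le2\|M\|_\square$.
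- **(F2)** Schur's test: if $M\ge0$ has row sums at most $a(x)$ and column sums at most $b(y)$, then the matrix $M(x,y)/\sqrt{a(x)b(y)}$ has operator norm at most $1$.
- **(F3)** $\|M\|_1\le\mathrm{rank}(M)\,\|M\|_\square$. To see this, expand the rows in an Auerbach basis of the row space under $\|\cdot\|_1$. The dual functionals extend to vectors $s_j$ with $\|s_j\|_\infty\le1$, and $\|M\|_1\le\sum_j\|Ms_j\|_1$.
- **(F4)** (Diaconis and Freedman, 1980, Theorem 4.) Suppose an urn has $M$ balls of at most $c$ types. The laws of the type sequences of $r$ draws with and without replacement differ by at most $2cr/M$ in $\|\cdot\|_1$.

Define the *energy* $\mathcal E(\phi):=I(Z;\phi(X))$, where $Z$ is uniform on $[k]$ and $X\sim q_Z$. It lies in $[0,\log k]$, increases under refinement, and does not depend on $\rho$.

**Lemma 3.**

*(a) For nonnegative matrices, $|\Delta(J,\psi)-\Delta(J',\psi)|\le4\|J-J'\|_1$. Also, $\Delta(J,\psi)=0$ if $J$ has rank at most one on the rows of each class.*

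*(b) If $J$ is the law of $(X,Y)$ and has rank at most $k$, then $I(X;Y\mid\psi(X))\le\sqrt{k\,\Delta(J,\psi)}$.*

*(c) If $J=J_{i,S}$ and $\phi'$ refines $\phi$, then $\Delta(J,\phi)\le\Delta(J,\phi')+\sqrt{2k(\mathcal E(\phi')-\mathcal E(\phi))}$.*

*Proof.* (a) On one class, $J^\psi=ab^\intercal/s$, where $a$ and $b$ are the row and column sums and $s$ is the total. We have
$$
\|ab^\intercal/s-a'b'^\intercal/s'\|_1\le\|a-a'\|_1+|s-s'|+\|b-b'\|_1 .
$$
So $J\mapsto J^\psi$ is $3$-Lipschitz. It fixes blocks of rank at most one.

(b) Let $r=J/J^\psi$, and take expectations under $J^\psi$. By (F2) and the rank bound, each block of $J$, rescaled by its own marginals, has squared Frobenius norm at most $k$. Hence $\mathbb E r^2\le k$. Since $r\log r-r+1\le|r-1|^{3/2}$,
$$
I(X;Y\mid\psi(X))=\mathbb E[r\log r-r+1]\le\big(\mathbb E|r-1|\cdot\mathbb E(r-1)^2\big)^{1/2}\le\sqrt{k\Delta(J,\psi)} .
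$$

(c) Write $C=\phi(X_i)$ and $C'=\phi'(X_i)$. By data processing,
$$
\mathrm{KL}(J^{\phi'}\|J^\phi)=I(C';Y\mid C)\le I(C';Z_i\mid C).
$$
The right side is the minimum, over kernels $Q$ from $C$ to $C'$, of
$$
\sum_zP(Z_i=z)\sum_cq_z(c)\,\mathrm{KL}\big(q_z(\cdot\mid c)\,\|\,Q(\cdot\mid c)\big).
$$
Since $P(Z_i=z)\le k\cdot\frac1k$, this minimum is at most $k$ times its value for a uniform state. That value is $\mathcal E(\phi')-\mathcal E(\phi)$. Pinsker's inequality and the triangle inequality finish the proof. ∎

### 5.2 Consistency of the Embeddings

In this subsection, the $3N$ windows are i.i.d. from $P_\rho$, the law $\rho$ is arbitrary, and $w\ge k$. For $t\ge1$, let
$$
\Omega_t:=\{x:\ q_z(x)\le t\mu(x)\text{ for all }z\}.
$$
Markov's inequality gives $\mu(\Omega_t^c)\le k/t$. On $\Omega_t^w$ we have $P_\rho\le t^w\mu^{\otimes w}$, so
$$
\sum_xJ_{\Omega_t}(x,y)\le t^w\nu(y).\tag{5}
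$$

**Lemma 4.** *Condition on the first sample. There is $C=C(t,w,m,\xi)$ such that, if $N\ge C\ell^{L/2}$, then with probability at least $1-\xi$,*
$$
\max_{A\subseteq\Omega_t}\|\widehat G_A-G_A\|_\square\le\xi^2 .
$$

*Proof.* Let $\Theta=t^w$ and $\tau=\xi^2/3$. Let $r,\widehat r,\widehat r'$ be the column sums of $J_{\Omega_t},\widehat J_{\Omega_t},\widehat J'_{\Omega_t}$. There are at most $8^\ell$ triples $(A,s,s')$ consisting of a set and two sign vectors. For one triple, put $a=s^\intercal J_A$, $\widehat a=s^\intercal\widehat J_A$, $b=s'^\intercal J_A$ and $\widehat b=s'^\intercal\widehat J'_A$. Then
$$
s^\intercal(\widehat G_A-G_A)s'=\sum_y\frac{(\widehat a-a)\,b}{\nu}+\sum_y\frac{\widehat a\,(\widehat b-b)}{\nu}.\tag{6}
$$
By (5), the first sum is a centered average of $N$ independent terms bounded by $\Theta$. By Hoeffding's inequality, its absolute value exceeds $\tau$ with probability at most $2e^{-N\tau^2/(2\Theta^2)}$.

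For the second sum, set
$$
U:=\frac{8\Theta^2}{\tau\xi}\max\Big\{1,\frac1{N\nu_0}\Big\},
$$
and call $y$ *heavy* if $\widehat r(y)>U\nu(y)$. For all triples at once, the heavy contexts contribute at most $\sum_{\rm heavy}\widehat r(\widehat r'+r)/\nu$ in absolute value. The expectation of this quantity is at most
$$
2\Theta\,\mathbb E\sum_{\rm heavy}\widehat r\le\frac{2\Theta}U\sum_y\frac{\mathbb E\,\widehat r^2}{\nu}\le\frac{2\Theta}U\sum_y\frac{r^2+r/N}{\nu}\le\frac{2\Theta}U\Big(\Theta+\frac1{N\nu_0}\Big)\le\frac{\tau\xi}2 .
$$
So it exceeds $\tau$ with probability at most $\xi/2$.

Now condition on the second sample. The remaining contexts contribute a centered average of $N$ independent terms. These terms are bounded by $U$ and have second moment at most $U\sum_yr\widehat r/\nu\le U\Theta$. By Bernstein's inequality, the average exceeds $\tau$ in absolute value with probability at most $2e^{-N\tau^2/(4U\Theta)}$.

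By (3),
$$
\min\{N,N^2\nu_0\}\ge\min\{C,\ C^2(2m)^{-w}\}\,\ell .
$$
For large $C$, both exponential bounds are therefore below $8^{-\ell}\xi/4$. A union bound completes the proof. ∎

**Lemma 5.** *Let $\delta\in(0,1)$ and $\xi=\delta/(84w^22^w)$. There are $m_*=m_*(k,w,\delta)$ and $C=C(k,w,m,\delta)$ with the following property. If $N\ge C\ell^{L/2}$, step 3 of Algorithm 2 turns $\phi$ into a refinement $\phi'$ with at most $m\,m_*$ classes. With probability at least $1-\delta$,*
$$
\Delta(J_{i,S},\phi')\le\delta\quad\text{for all patterns with }|S|<L,
$$
*where the contexts are formed with $\phi$.*

*Proof.* The bound on the number of classes is immediate. Fix a pattern and write $J=J_{i,S}$. Let $p$ be the average of the $w$ marginals of $P_\rho$. Put $t_1=k/\xi$ and $t_2=k\Lambda/\xi^2$. Each of the following fails with probability at most $\xi$:

- $\|\widehat p-p\|_1\le\xi$, since the mean of the left side is at most $\sqrt{\ell/N}$;
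- $\|\widehat G_{\Omega_{t_1}}\|_1\le\Lambda\xi$, since by (5) the mean of the left side is at most $t_1^w=\Lambda\xi^2$;
- the conclusion of Lemma 4 with $t=t_2$.

Assume that all three hold.

*Trimming.* A collision either contains a letter outside $\Omega_{t_1}$ or is counted in $\widehat G_{\Omega_{t_1}}$. Hence
$$
\sum_ec'_e\le\Lambda\mu(\Omega_{t_1}^c)+\Lambda\xi\le2\Lambda\xi .
$$
A collision contains at most $2w$ letters, and each $x\notin A$ has load $\Lambda\mu(x)$. It follows that $\mu(A^c)\le4w\xi$.

Let $A'=A\cap\Omega_{t_2}$, so that $\mu(A'^c)\le5w\xi$. Since $\widehat p\le2\mu$,
$$
\|J-J_{A'}\|_1\le w\,p(A'^c)\le w(10w\xi+\xi)\le11w^2\xi .\tag{7}
$$
Every collision with all its letters in $A$ has $c'_e=c_e$. Therefore $\widehat G_A\mathbf 1\le\Lambda\mu$, and
$$
\|\widehat G_A-\widehat G_{A'}\|_1\le\Lambda\mu(\Omega_{t_2}^c)\le\xi^2 .
$$
Write $G=G_{A'}$. Lemma 4 is uniform over sets, so $\|\widehat G_A-G\|_\square\le2\xi^2$.

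*Denoising.* The matrix $G$ is symmetric and nonnegative, and has rank at most $k$. Obtain $K^*$ from $G$ by zeroing the rows and columns $x$ with $(G\mathbf 1)(x)>2\Lambda\mu(x)$. On these rows, $G\mathbf 1\le2(G-\widehat G_A)\mathbf 1$. Their total mass is thus at most $4\xi^2$, and $\|G-K^*\|_1\le8\xi^2$.

By (F2), $R_\mu^{-1/2}K^*R_\mu^{-1/2}$ has operator norm at most $2\Lambda$, so its Frobenius norm is at most $\Gamma$. Hence $K^*$ is feasible in step 3. By (F1), $\|\widehat G_A-K\|_\square\le21\xi^2$, and so
$$
\|G-K\|_\square\le23\xi^2.\tag{8}
$$

*Quantization.* Let $\Pi(x,x')=\mathbf 1\{\psi(x)=\psi(x')\}\,\mu(x)/\mu(\psi(x))$. For a sign vector $s$, put
$$
h:=(I-\Pi)^\intercal s=s-\mathbb E_\mu[s\mid\psi].
$$
Then $\|h\|_\infty\le2$, $\|R_\mu^{1/2}h\|\le1$ and $\sum_x\mu(x)h(x)\bar{\mathbf u}_x=0$.

Since $\sum_x\mu(x)\|\mathbf u_x\|^2\le\Gamma^2$, step 5 gives $\sum_x\mu(x)\|\mathbf u_x-\bar{\mathbf u}_x\|\le2\xi^2$. Also, $\sigma_{d+1}\le\Gamma/\sqrt d\le\xi^2$. Splitting the SVD after $d$ terms,
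$$
h^\intercal Kh\le\Big\|\sum_x\mu(x)h(x)(\mathbf u_x-\bar{\mathbf u}_x)\Big\|+\sigma_{d+1}\le5\xi^2 .
$$
By the Cauchy–Schwarz inequality and (8),
$$
\|s^\intercal(I-\Pi)J_{A'}\|_1^2\le h^\intercal J_{A'}R_\nu^{-1}J_{A'}^\intercal h=h^\intercal Gh\le(4\cdot23+5)\xi^2\le100\,\xi^2 .
$$
Now (F3) gives $\|(I-\Pi)J_{A'}\|_1\le10k\xi$. With (7), we obtain $\|J-\Pi J_{A'}\|_1\le21w^2\xi$.

The matrix $\Pi J_{A'}$ is nonnegative and has rank at most one on each class of $\psi$, hence also on each class of $\phi'$. Lemma 3(a) gives $\Delta(J,\phi')\le84w^2\xi\le\delta$. There are at most $w2^w$ patterns, so the total failure probability is at most $3w2^w\xi\le\delta$. ∎

### 5.3 Sufficiency of $L$ Letters

We begin with an exact statement. Let $(\pi,T)$ be a stationary chain on a set $\mathcal Z$ of at most $k$ states, with $\pi>0$. Give $\mathbb R^{\mathcal Z}$ the inner product of $L^2(\pi)$. For $v\in\mathbb R^{\mathcal Z}$, define the operator $M_vh:=T(vh)$, where the product is pointwise. Let
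$$
\Phi(v_1,\dots,v_j):=\mathbb E\prod_{t=1}^jv_t(Z_t)=\langle\mathbf 1,M_{v_1}\cdots M_{v_j}\mathbf 1\rangle .
$$
Let $\mathcal F\ni\mathbf 1$ and $\mathcal G$ be subspaces of $\mathbb R^{\mathcal Z}$. A *word* is a sequence of vectors, each marked as taken from $\mathcal F$ or from $\mathcal G$. Its *weight* is the number of vectors taken from $\mathcal G$.

**Lemma 6.** *Let $w\ge(L+1)k$. If $\Phi$ vanishes on all words of length $w$ with weight between $1$ and $L$, then it vanishes on all words of positive weight.*

*Proof.* We first remove the restriction on the length. Shorter words can be padded with $\mathbf 1$. For longer words, fix a vector $h$, and consider the span of all $M_{f_1}\cdots M_{f_i}h$ with $i\le j$ and $f_1,\dots,f_i\in\mathcal F$. This span grows strictly with $j$ until it stabilizes, so it stabilizes by $j=k-1$. Working from right to left, we may therefore replace each run of $\mathcal F$-vectors by a linear combination of runs of length at most $k-1$. A word of weight at most $L$ then has length at most $L+(L+1)(k-1)<w$. Hence $\Phi$ vanishes on all words with weight between $1$ and $L$.

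Suppose $\Phi$ is nonzero on some word of positive weight, and let $r$ be the least such weight. Then $r\ge L+1\ge\max\{3,k\}$. Let $W_j$ be the span of the vectors $M_{v_1}\cdots M_{v_i}\mathbf 1$ over words with weight between $1$ and $j$. We have $W_{r-1}\perp\mathbf 1$ and $W_r\not\perp\mathbf 1$.

Every word of positive weight has a suffix of weight one, so $W_1\ne0$. If $W_j=W_{j+1}$ for some $1\le j<r$, then $W_j$ is invariant under all $M_v$ with $v\in\mathcal F\cup\mathcal G$. It would then contain $W_r$, which is impossible. Thus
$$
0\ne W_1\subsetneq W_2\subsetneq\cdots\subsetneq W_r .
$$
Since $r\ge k$, this forces $W_r=\mathbb R^{\mathcal Z}$. But $W_r$ lies in the range of $T$, so $T$ is invertible.

The operator $T=M_{\mathbf 1}$ maps $W_1$ into itself, and hence onto itself. For $g\in\mathcal G$ we have $Tg=M_g\mathbf 1\in W_1$, so $g\in W_1$. Then $M_gg\in W_2\subseteq W_{r-1}$, and stationarity gives
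$$
\|g\|^2=\langle\mathbf 1,M_gg\rangle=0 .
$$
So $\mathcal G=0$, which contradicts $W_1\neq0$. ∎

Let $\epsilon_w(\delta)$ be the supremum of $\Delta_w(\rho,\phi)$ subject to $\Delta_L(\rho,\phi)\le\delta$. The supremum is over all finite alphabets, all emission laws, all partitions, and all window laws $\rho$ of stationary $k$-state chains.

**Lemma 7.** *If $w\ge(L+1)k$, then $\epsilon_w(\delta)\to0$ as $\delta\to0$.*

*Proof.* Let $p=\sum_z\pi(z)q_z$, and discard states and letters of probability zero. Define
$$
f_x(z)=\frac{q_z(x)}{p(x)},\qquad\bar f_x(z)=\frac{q_z(\phi(x))}{p(\phi(x))},\qquad g_x=f_x-\bar f_x .
$$
For $x_1,\dots,x_w$ i.i.d. from $p$, the definitions give
$$
\Delta(J_{i,S},\phi)=\mathbb E\,|\Phi(v_1,\dots,v_w)|,\qquad v_j=\begin{cases}g_{x_j},&j=i,\\ f_{x_j},&j\in S,\\ \bar f_{x_j},&\text{otherwise.}\end{cases}\tag{9}
$$

Suppose the lemma fails. Then there is a sequence of models with $\Delta_L\to0$ along which the defect of one fixed pattern stays bounded away from zero. Pass to a subsequence on which $(\pi,T)$ converges. The support $\mathcal Z$ of the limiting $\pi$ is closed under the limiting $T$.

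Since $\mathbb Ef_x(z)=\mathbb E\bar f_x(z)=1$, dropping the hidden paths that leave $\mathcal Z$ changes (9) by at most $2w\,\pi(\mathcal Z^c)\to0$. For $z\in\mathcal Z$, the values $f_x(z),\bar f_x(z)\le1/\pi(z)$ stay bounded. So, along a further subsequence, the restriction of $(f_x,\bar f_x)$ to $\mathcal Z$ converges in law to a bounded pair $(f,\bar f)$. Every expectation (9) converges to the corresponding expression for the limit.

Let $\mathcal F$ and $\mathcal G$ be the spans of the supports of $\bar f$ and $g=f-\bar f$. Then $\mathbf 1=\mathbb E\bar f\in\mathcal F$. In the limit, the integrand of (9) is almost surely zero whenever $|S|<L$. By inclusion–exclusion over subsets of $S$, this remains true with $g$ in place of $f$ on $S$.

The arguments of $\Phi$ are independent, and $\Phi$ is continuous and multilinear. So the hypothesis of Lemma 6 holds. Expanding $f=\bar f+g$ now shows that the limit of (9) is zero for every pattern, a contradiction. ∎

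### 5.4 Proof of Theorem 1

Let $h_\infty$ be the entropy rate of $(X_t)$, and let $Q=\prod_tQ_t$. We have $H(X_{n+1}\mid X^n)\ge h_\infty$. So convexity and stationarity show that the predictor (4) satisfies
$$
\mathbb E\,\mathrm{KL}\big(P_{X_{n+1}\mid X^n}\|\widehat Q\big)\le\frac1{n_0}\mathbb E\log\frac1{Q(X^{n_0})}-h_\infty .\tag{10}
$$
Also, since the past is independent of $X^w$ given $Z_1$,
$$
wh_\infty=H(X^w\mid X_{\le0})\ge H(X^w\mid Z_1)\ge H(X^w)-\log k.\tag{11}
$$

Fix $w\ge(L+1)k$ and $\delta\in(0,1)$. Choose the remaining parameters in this order:

1. Take $B=\lceil2k\log k/\delta^3\rceil$ and $\lambda\ge16w/\delta$.
2. Take $\xi$ as in Lemma 5. Take $N=O(\ell^{L/2})$ large enough for that lemma for all partitions with at most $m:=m_*^B$ classes.
3. Take $n_1$ to be a sufficiently large constant multiple of $\lambda N$.

All constants depend only on $(k,w,\delta)$, so $n_0=O(\ell^{L/2})$.

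*Empirical hidden chains.* Fix a block $b$. Let $\rho^\circ$ be the empirical law of all its hidden windows. Let $\rho$ be the empirical law of those that lie inside a segment. Then $\|\rho-\rho^\circ\|_1\le2w/\lambda\le\delta/8$.

Let $F_j$ be the empirical law of hidden strings of length $j$, with the block read cyclically. Both marginals of $F_2$ equal $F_1$, so $F_2$ defines a stationary chain. Let $\bar\rho$ be its window law.

For $j<w$, the difference $F_{j+1}(z^{j+1})-F_j(z^j)T(z_j,z_{j+1})$ is an average of bounded martingale differences, up to an error $O(w/n_1)$. Its expected absolute value is $O(n_1^{-1/2})$. By telescoping, both $F_w$ and $\bar\rho$ are within expected distance $O(n_1^{-1/2})$ of $F_1(z_1)\prod_jT(z_j,z_{j+1})$. Since $\|F_w-\rho^\circ\|_1=O(w/n_1)$,
$$
\mathbb E\|\rho^\circ-\bar\rho\|_1=O(n_1^{-1/2}).\tag{12}
$$
The constant depends only on $k$ and $w$. No mixing is used, because we never compare $F_1$ with $\pi$.

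*Loss in one block.* On $a$ symbols and $t$ observations, the log loss of the add-one rule exceeds that of any fixed distribution by at most $\log\binom{t+a-1}{a-1}$. So the loss in block $b$ exceeds that of any fixed model of the same class-based form by at most
$$
w\log m+m^w\log(n_1+1)+\log\binom{n_1+\ell}{\ell}\le\frac{\delta n_1}2 .
$$
Condition on the hidden path and on $\phi_b$. The letters of block $b$ are still independent with laws $q_{Z_t}$. Write $C_j=\phi_b(X_j)$, and let subscripts on $H$ indicate the hidden window law. Compare with the model that predicts classes according to $P_{\rho^\circ}$, and letters within classes according to $P_{\bar\rho}$. Its conditional expected loss per letter is at most
$$
H_{\rho^\circ}(C_w\mid C^{w-1})+H_{\bar\rho}(X_1\mid C_1).
$$
Put $D_b=\Delta_w(\bar\rho,\phi_b)\le2$. Under $P_{\bar\rho}$, Lemma 3(b) gives
$$
H(X_i\mid C_i)\le H\big(X_i\mid C_i,(X_j)_{j\ne i}\big)+\sqrt{kD_b}\le H(X_i\mid C^w,X^{i-1})+\sqrt{kD_b}.
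$$
Stationarity of $\bar\rho$ gives $H(C_w\mid C^{w-1})\le H(C^w)/w$. Averaging over $i$ and using the chain rule,
$$
H_{\bar\rho}(C_w\mid C^{w-1})+H_{\bar\rho}(X_1\mid C_1)\le\frac1wH_{\bar\rho}(X^w)+\sqrt{kD_b}.
$$
Two laws on at most $\ell^w$ points at distance $t$ have entropies within $tw\log\ell+2\sqrt t$. Since $\ell\le n_1$, (12) lets us exchange $\rho^\circ$ and $\bar\rho$ in these entropies at a total expected cost of at most $\delta/2$.

Finally, $\mathbb E\rho^\circ$ is the true hidden window law, so concavity gives $\mathbb EH_{\rho^\circ}(X^w)\le H(X^w)$. With (11), the expected loss per letter in block $b$ is at most
$$
h_\infty+\frac{\log k}w+\delta+\mathbb E\sqrt{kD_b}.\tag{13}
$$

*Most blocks have small defect.* Again condition on the hidden path and $\phi_b$. Apply (F4), taking the hidden content of a segment as its type. For $n_1$ a large enough multiple of $\lambda N$, the $3N$ sampled windows are within total variation $\delta$ of i.i.d. draws from $P_\rho$. So the conclusion of Lemma 5 holds with probability at least $1-2\delta$. By (12), $\|\rho-\bar\rho\|_1\le\delta/4$ with probability at least $1-\delta$.

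The energy increases by more than $\delta^2/(2k)$ in at most $2k\log k/\delta^2\le\delta B$ blocks. In any other block where both events above hold, Lemma 3(c) gives $\Delta_L(\rho,\phi_b)\le2\delta$. Lemma 3(a) then gives $\Delta_L(\bar\rho,\phi_b)\le3\delta$, so $D_b\le\epsilon_w(3\delta)$.

The expected fraction of exceptional blocks is at most $4\delta$. Averaging (13) over the blocks, the right side of (10) is at most
$$
\frac{\log k}w+\sqrt{k\,\epsilon_w(3\delta)}+\big(1+4\sqrt{2k}\big)\delta .\tag{14}
$$

*A single predictor.* For an integer $j\ge(L+1)k$, take $\delta=1/j$. Choose $\lambda,N,n_1$ to be valid for all $w$ with $(L+1)k\le w\le j$. Let $Q$ be the uniform mixture of the resulting laws on strings of length $n_0$, and use its conditionals in (4). The risk is at most the minimum of (14) over these $w$, plus $(\log j)/n_0$. By Lemma 7, this bound tends to zero as $j\to\infty$, uniformly over alphabets and models.

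We have $n_0\le C_j\ell^{L/2}$ for an increasing sequence $C_j\ge4^j$. This sequence is explicit, because the parameter choices do not involve $\epsilon_w$. Use the largest $j$ with $C_j\ell^{L/2}\le n$, and predict uniformly if there is none. The predictor makes polynomially many calls to Algorithm 1, and $j\to\infty$ as $n/\ell^{L/2}\to\infty$. ∎

### 5.5 Proof of Theorem 2

*The model.* Let $\pi$ be uniform on $[k]$, where $k=L+1$. Let $g:[k]\to[-1,1]$ have mean zero and $k$ distinct values. Let $e_0=\mathbf 1,\ e_1\propto g,\ \dots,\ e_L$ be the orthonormal polynomials in $g$ under $\pi$. In this basis, multiplication by $g$ is a tridiagonal operator $D$ with nonzero off-diagonal entries. Define
$$
Ve_0=0,\qquad Ve_1=e_2,\qquad Ve_j=e_j\ \ (2\le j\le L-1),\qquad Ve_L=e_1 .
$$
Then $\|V\|\le2$, and the range of $V$ is orthogonal to $\mathbf 1$. Let $\Pi_0$ be the projection onto constants, and set
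$$
T=\Pi_0+\theta V,\qquad q_z(x)=\frac{1+g(z)\chi(x)}\ell,\qquad\theta=\min\Big\{\frac1{2k},\frac{\eta^2}{128}\Big\}.
$$
The matrix $T$ is doubly stochastic, so this is a stationary $k$-state HMM.

Write $y_t=\chi(x_t)$ and $y^S=\prod_{t\in S}y_t$. Expand each factor $T=\Pi_0+\theta V$ in the law of $X^{n+1}$. Its density relative to the uniform law is
$$
\sum_{\mathcal H}\prod_{I\in\mathcal H}\omega_I(y).\tag{15}
$$
Here $\mathcal H$ ranges over families of disjoint intervals in $[n+1]$ of length at least two, and for $I=\{a,\dots,b\}$,
$$
\omega_I(y)=\theta^{|I|-1}\big\langle\mathbf 1,(1+y_aD)V(1+y_{a+1}D)\cdots V(1+y_bD)\mathbf 1\big\rangle=:\sum_{S\subseteq I}c_{I,S}\,y^S .
$$
Clearly $|c_{I,S}|\le(2\theta)^{|I|-1}$.

We claim that $c_{I,S}=0$ when $|S|<L$. A nonzero coefficient requires $a,b\in S$, because $V\mathbf 1=0$ and the range of $V$ is orthogonal to $\mathbf 1$. For $1\le j\le L-2$, let $E_j=\mathrm{span}(e_2,\dots,e_{j+1})$. Then
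$$
VD\mathbf 1\in E_1,\qquad VE_j=E_j,\qquad VDE_j\subseteq E_{j+1}\ \ (j<L-2).
$$
Each $E_j$ is orthogonal to $D\mathbf 1=g$. So a nonzero coefficient needs at least $L-1$ factors $D$ after position $a$, which proves the claim.

The same recursion shows that $(VD)^{L-2}\mathbf 1$ has a nonzero $e_{L-1}$ coordinate. Hence $(VD)^{L-1}\mathbf 1$ has a nonzero $e_1$ coordinate, and
$$
\kappa:=\big|\mathbb E\,\chi(X_1)\cdots\chi(X_L)\big|=\theta^{L-1}\big|\langle g,(VD)^{L-1}\mathbf 1\rangle\big|>0.\tag{16}
$$

*Simulating one interval.* Suppose $|S|\ge L$. Split $S$ into $j(S)$ parts with sizes in $[L,2L-1]$, and fill each part with a fresh noisy parity. Choose one sign per part, uniformly subject to the product being $\mathrm{sign}(c_{I,S})$. Negate one literal in each part whose sign is negative. Fill $I\setminus S$ with uniform literals. The result has density
$$
1+\mathrm{sign}(c_{I,S})\,\eta^{j(S)}y^S .
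$$
Now choose $S$ with probability $4^{|I|}|c_{I,S}|\,\eta^{-j(S)}$. With the remaining probability, fill all of $I$ uniformly. This is possible because the probabilities sum to at most $(8/\eta)^{|I|}(2\theta)^{|I|-1}\le1$. The string on $I$ then has density $1+4^{|I|}\omega_I$.

*Simulating the trajectory.* We need a random family $\mathcal H$ such that, for every admissible family $\mathcal H_0$,
$$
P(\mathcal H\supseteq\mathcal H_0)=\prod_{I\in\mathcal H_0}4^{-|I|}.\tag{17}
$$
This is Shearer's measure. Möbius inversion shows that (17) is equivalent to
$$
P(\mathcal H)=\prod_{I\in\mathcal H}4^{-|I|}\prod_{\text{gaps }I'}\zeta_{|I'|},\qquad\zeta_0=1,\quad\zeta_t=\zeta_{t-1}-\sum_{j=2}^t4^{-j}\zeta_{t-j},
$$
where the gaps are the maximal uncovered intervals. Since $\sum_{j\ge2}4^{-j}2^{j-1}=1/4$, induction gives $\zeta_t\ge\zeta_{t-1}/2>0$. So these numbers are probabilities, and their product form allows sampling by dynamic programming.

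Draw $\mathcal H$, fill its intervals independently as above, and fill the gaps uniformly. By (17), the output has density
$$
\mathbb E\prod_{I\in\mathcal H}\big(1+4^{|I|}\omega_I\big)=\sum_{\mathcal H_0}\prod_{I\in\mathcal H_0}\omega_I ,
$$
which is (15). The simulation uses at most $n+1$ input tuples and does not need to know $\chi$. If the input tuples are uniform, so is the output. Computing the sampling probabilities to polynomially many bits changes the law by $o(1)$.

*The test.* Let $P$ be the true conditional law of $X_{n+1}$ given $X^n$, and let $U$ be uniform on $[\ell]$. By (16), $\mathbb E\,\mathrm{TV}(P,U)\ge\kappa/2$.

Suppose a predictor has risk below $\epsilon_0:=\kappa^2/32$. Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(P,\widehat Q)\le\kappa/8$. Run the predictor on the first $n$ simulated letters, and let $A=\{x:\widehat Q(x)>1/\ell\}$. Accept with probability
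$$
\tfrac12\big(1+\mathbf 1_A(X_{n+1})-U(A)\big).
$$
For uniform inputs, the acceptance probability is $1/2$. For noisy parities,
$$
\mathbb E[P(A)-U(A)]\ge\mathbb E\,\mathrm{TV}(P,U)-2\,\mathbb E\,\mathrm{TV}(P,\widehat Q)\ge\kappa/4 .
$$
The test therefore has advantage at least $\kappa/8-o(1)$. For large $\ell$, it uses at most $\ell^{L/2-\gamma/2}$ tuples. This contradicts Assumption 1. ∎

## 6 A Four-State Example

A small example shows what changes at $k=4$. Take states $(a,b)\in\{\pm1\}^2$ with the uniform law, and let
$$
T\big((a,b),(a',b')\big)=\tfrac14\big(1+\theta\,ba'+\theta\,aa'b'\big),\qquad q_{(a,b)}(x)=\frac{1+a\chi(x)}\ell ,
$$
where $0<\theta\le1/2$. As an operator on functions, $T$ maps $a\mapsto\theta b$, $b\mapsto0$ and $ab\mapsto\theta a$.

It follows that any two letters, at any lag, are independent and uniform. No table of letter pairs contains information about $\chi$. Yet $\mathbb E\,\chi(X_1)\chi(X_2)\chi(X_3)=\theta^2$, so the sequence is predictable. Lemma 6 shows that this cannot happen with three states.

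## 7 Conclusions

Embeddings learned from frequency-rescaled counts suffice to predict every stationary $k$-state HMM in polynomial time once $n\gg\ell^{\max\{1,(k-1)/2\}}$. The exponent is optimal for $k\le3$ unconditionally, and for $k\ge4$ under the planted CSP conjecture. Two questions remain. The first is to find a quantitative form of Lemma 7, which would give an explicit rate above the threshold. The second is whether the statistical rate $(\ell/n)\log(n/\ell)$ can be attained in polynomial time for two or three states.
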